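\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for a regularized inexact interior-point method for linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior-point methods often regularize their Newton systems and solve them only approximately. A theorem of Cornelis and Vanroose states that a method with both features terminates after finitely many iterations when the regularization parameters are small enough, even for a rank deficient constraint matrix. We give a short, self-contained proof. Projecting the normal equations onto the range of the constraint matrix bounds the relevant part of the search direction. One two-sided estimate for the complementarity products then yields a uniform step-length, without case distinctions. The constants do not depend on the regularization parameters, which also removes a circular choice of these parameters in the original argument.
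\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $c\in\mathbb{R}^n$. This paper concerns the linear programming problem
\begin{equation}\label{eq:primal}
\min_{x} c^Tx \qquad\text{subject to}\qquad Ax=b,\ x\geq0,
\end{equation}
together with its dual
\begin{equation}\label{eq:dual}
\max_{y,z} b^Ty \qquad\text{subject to}\qquad A^Ty+z=c,\ z\geq0.
\end{equation}
Write $X=\diag(x)$, $Z=\diag(z)$ and $e=(1,\ldots,1)^T$. A point $(x,y,z)$ solves both problems exactly when
\begin{equation}\label{eq:kkt}
Ax=b,\qquad A^Ty+z=c,\qquad Xz=0,\qquad (x,z)\geq0 .
\end{equation}
The rank of $A$ is arbitrary. Our only assumption on the data is
\begin{equation}\label{eq:range}
b\in\range(A),
\end{equation}
which is weaker than the strict feasibility assumed by Cornelis and Vanroose \cite{CV}.

Primal-dual interior-point methods take damped Newton steps for a perturbation of \eqref{eq:kkt} while keeping $(x,z)>0$; see \cite{Wright}. Kojima, Megiddo and Mizuno \cite{KMM} proved global convergence of such a method from an infeasible starting point. Korzak \cite{Korzak} and Baryamureeba and Steihaug \cite{BS} extended their analysis to \emph{inexact} directions. Friedlander and Orban \cite{FO} studied exact directions for a \emph{regularized} Newton system, which remains nonsingular when $A$ has dependent rows.

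Cornelis and Vanroose combined the two features. Their main result \cite[Theorem~2.3]{CV} is that the combined method terminates for all sufficiently small regularization parameters $\rho,\delta>0$. The proof bounds the directions by a theorem of Armand and Benoist \cite{AB} on inverses of regularized Jacobians. It then estimates four kinds of auxiliary functions, treating two cases for each feasibility condition, and takes positivity along the step from a lemma of Korzak. We know of no other proof of this theorem. Later analyses concern different algorithms, in which the regularization tends to zero \cite{CSU} (following \cite{PG}) or defines an outer proximal loop \cite{CG,CGZ}. The closest is that of Cipolla, Gondzio and Zanetti \cite[Section~3]{CGZ}, which again combines \cite{AB} with separate estimates of auxiliary functions.

The proof below has two steps. First, we bound the projection of $\Delta y$ onto $\range(A)$ rather than $\Delta y$ itself. This takes one inner product and replaces the appeal to \cite{AB}. The bound is also uniform in $\rho$ and $\delta$, a property that the argument in \cite{CV} needs but does not establish (Remark~\ref{rem:gap}). Second, we write each feasibility condition as a single inequality and show that a short step multiplies $x^Tz$ by a factor between two numbers $\lambda_-$ and $\lambda_+$. Comparison with $\lambda_+$ gives descent, centrality and positivity, and comparison with $\lambda_-$ gives both feasibility conditions.

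The overall plan is that of \cite{KMM,Korzak,CV}: until the method stops, directions are bounded, so steps are bounded below and $x^Tz$ decreases geometrically. The normal equations and the expansion of the products $x_iz_i$ along a step are standard \cite{Wright}. We estimate the residual of a damped step as in the theory of inexact Newton methods \cite{EW,Bellavia}.

Section~\ref{sec:algorithm} states the algorithm and proves the theorem. Section~\ref{sec:conclusions} contains concluding remarks.

\section{Description and analysis of the algorithm}\label{sec:algorithm}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Superscripts count iterations and subscripts select components. Fix tolerances $\epsilon,\epsilon_p,\epsilon_d>0$ and constants $\gamma_p,\gamma_d>0$ and $\gamma\in(0,1)$. To a point $(x,y,z)$ we attach the quantities
\begin{gather*}
\mu=x^Tz/n,\qquad p=Ax-b,\qquad q=A^Ty+z-c,\\
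R_p=\max\{\epsilon_p,\,n\mu/\gamma_p\},\qquad R_d=\max\{\epsilon_d,\,n\mu/\gamma_d\}.
\end{gather*}
The point is an \emph{$(\epsilon,\epsilon_p,\epsilon_d)$-solution} if $(x,z)\geq0$, $n\mu\leq\epsilon$, $\|p\|\leq\epsilon_p$ and $\|q\|\leq\epsilon_d$. The iterates lie in
\begin{equation}\label{eq:N}
\mathcal N=\{(x,y,z):\ (x,z)>0,\quad x_iz_i\geq\gamma\mu\ \text{ for all } i,\quad \|p\|\leq R_p,\quad \|q\|\leq R_d\}.
\end{equation}
This is the neighborhood of \cite{KMM,CV}: the inequality $\|p\|\leq R_p$ says that $\|p\|\leq\epsilon_p$ or $x^Tz\geq\gamma_p\|p\|$, and likewise for $q$.

An \emph{inexact direction} at $(x,y,z)$ is any $(\Delta x,\Delta y,\Delta z)$ that satisfies
\begin{align}
A\Delta x+\delta\Delta y&=r-p,\label{eq:n1}\\
A^T\Delta y+\Delta z-\rho\Delta x&=s-q,\label{eq:n2}\\
Z\Delta x+X\Delta z&=\beta_1\mu e-Xz\label{eq:n3}
\end{align}
for some vectors $r$ and $s$ with
\begin{equation}\label{eq:acc}
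\|r\|\leq(1-\tau_1)\|p\|,\qquad \|s\|\leq(1-\tau_2)\|q\|.
\end{equation}
Given such a direction, $x(\alpha)$, $\mu(\alpha)$, $p(\alpha)$, $R_p(\alpha)$ and so on denote the values at the point $(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$. Algorithm~\ref{alg} is \cite[Algorithm~2.1]{CV} in this notation. That each of its lines can be carried out is checked in Remark~\ref{rem:defined}.

\begin{algorithm}[ht]
\caption{The method of Cornelis and Vanroose}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\omega,\epsilon,\epsilon_p,\epsilon_d,\gamma_p,\gamma_d>0$, $\gamma\in(0,1)$, $0<\beta_1<\beta_2<\beta_3<1$ and $\tau_1,\tau_2\in(1-\beta_1,1]$.\label{l:par}
\STATE Fix $\rho,\delta\geq0$ and a starting point $(x^0,y^0,z^0)\in\mathcal N$.
\FOR{$k=0,1,2,\ldots$}
\STATE Put $(x,y,z)=(x^k,y^k,z^k)$. \textbf{Stop} if this is an $(\epsilon,\epsilon_p,\epsilon_d)$-solution or if $\|(x,z)\|_1>\omega$.\label{l:stop}
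\STATE Take any inexact direction \eqref{eq:n1}--\eqref{eq:acc}.\label{l:dir}
\STATE Let $\alpha^*=\max\{\alpha:(x(\alpha),z(\alpha))\geq0\}$. \textbf{Stop} if $(x(\alpha^*),y(\alpha^*),z(\alpha^*))$ is an $(\epsilon,\epsilon_p,\epsilon_d)$-solution.\label{l:boundary}
\STATE Let $\bar\alpha\in[0,1]$ be maximal such that, for every $\alpha\in[0,\bar\alpha]$,\label{l:bar}
\begin{equation}\label{eq:accept}
(x(\alpha),y(\alpha),z(\alpha))\in\mathcal N\quad\text{and}\quad\mu(\alpha)\leq(1-\alpha(1-\beta_2))\mu.
\end{equation}
\STATE Take any $\alpha_p,\alpha_d\in[0,1]$ for which $(x^{k+1},y^{k+1},z^{k+1})=(x(\alpha_p),y(\alpha_d),z(\alpha_d))$ lies in $\mathcal N$ and satisfies\label{l:step}
\begin{equation}\label{eq:descent}
(x^{k+1})^Tz^{k+1}\leq(1-\bar\alpha(1-\beta_3))\,x^Tz.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal K$ be the set of points of $\mathcal N$ at which line~\ref{l:stop} does not stop, and let $\epsilon^*=\min\{\epsilon,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$. A point of $\mathcal N$ with $n\mu\leq\epsilon^*$ has $R_p=\epsilon_p$ and $R_d=\epsilon_d$, so it is an $(\epsilon,\epsilon_p,\epsilon_d)$-solution. Together with $\|(x,z)\|_1\leq\omega$ and $x_iz_i\geq\gamma\mu$, this shows that on $\mathcal K$
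\begin{equation}\label{eq:box}
\epsilon^*<n\mu\leq\omega^2\qquad\text{and}\qquad x_i,z_i\in\left[\frac{\gamma\epsilon^*}{n\omega},\,\omega\right]\quad\text{for all } i.
\end{equation}

\begin{lemma}[Uniform bounds on the direction]\label{lem}
Assume \eqref{eq:range}. There is a constant $C\geq1$, depending only on $A$ and the parameters on line~\ref{l:par}, such that for all $\rho,\delta\in[0,1]$ every inexact direction at a point of $\mathcal K$ satisfies
\begin{align}
|\Delta x_i\Delta z_i|&\leq C\mu\quad\text{for all } i,\label{eq:b1}\\
\|p+A\Delta x\|&\leq(1-\tau_1+C\delta)R_p,\label{eq:b2}\\
\|q+A^T\Delta y+\Delta z\|&\leq(1-\tau_2+C\rho)R_d.\label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}
Here ``bounded'' means bounded in terms of $A$ and the parameters on line~\ref{l:par} alone. Eliminating $\Delta z$ from \eqref{eq:n2} and \eqref{eq:n3} gives
\begin{equation}\label{eq:dx}
\Delta x=D^{-1}(A^T\Delta y+h),\qquad D=X^{-1}Z+\rho I,\qquad h=\beta_1\mu X^{-1}e-z+q-s.
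\end{equation}
By \eqref{eq:N}, \eqref{eq:acc} and \eqref{eq:box}, the vectors $p,q,r,s,h$ and the positive diagonal matrices $D$ and $D^{-1}$ are bounded.

Let $P$ be the orthogonal projector onto $\range(A)$ and put $u=P\Delta y$. Then $A^Tu=A^T\Delta y$, and $Pp=p$ by \eqref{eq:range}. Applying $P$ to \eqref{eq:n1} gives
\begin{equation}\label{eq:proj}
p+A\Delta x=Pr-\delta u,
\end{equation}
and substituting \eqref{eq:dx} gives
\[
(AD^{-1}A^T+\delta I)u=v,\qquad\text{where } v=Pr-p-AD^{-1}h\text{ is bounded}.
\]
Since $A^T$ is injective on $\range(A)$, we have $\|A^Tu\|\geq\sigma\|u\|$ for some $\sigma>0$ depending only on $A$. Hence
\[
\frac{\sigma^2}{\|D\|}\,\|u\|^2\leq u^T(AD^{-1}A^T+\delta I)u\leq\|u\|\,\|v\|.
\]
Thus $u$ is bounded. So are $\Delta x$, by \eqref{eq:dx}, and $\Delta z$, by \eqref{eq:n3}. Finally, \eqref{eq:proj}, \eqref{eq:n2} and \eqref{eq:acc} give
\[
\|p+A\Delta x\|\leq(1-\tau_1)R_p+\delta\|u\|,\qquad
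\|q+A^T\Delta y+\Delta z\|\leq(1-\tau_2)R_d+\rho\|\Delta x\|.
\]
The three claims follow because $\mu>\epsilon^*/n$, $R_p\geq\epsilon_p$ and $R_d\geq\epsilon_d$.
\end{proof}

\begin{remark}\label{rem:gap}
The proof in \cite{CV} requires $\delta\leq\tau_1\epsilon_p/c_3$, where $c_3$ bounds $\|\Delta y\|$ over the whole run. But the run, and hence $c_3$, depends on $\delta$, and the requirement can fail for every $\delta>0$. Suppose that row $j$ of $A$ is zero, so that $b_j=0$. Then \eqref{eq:acc} allows $r$ to be $(1-\tau_1)\|p\|$ times the $j$th unit vector, and row $j$ of \eqref{eq:n1} reads $\delta\Delta y_j=(1-\tau_1)\|p\|$. With this choice at $k=0$ we get $\delta c_3>\tau_1\epsilon_p$ whenever $(1-\tau_1)\|Ax^0-b\|>\tau_1\epsilon_p$. The projection $P$ discards this large component of $\Delta y$, which has no effect on $x$, $z$, $p$ or $q$.
\end{remark}

\begin{theorem}\label{thm}
Assume \eqref{eq:range}. There is a $\kappa\in(0,1)$, depending only on $A$ and the parameters on line~\ref{l:par}, such that for all $\rho,\delta\in[0,\kappa]$ every run of Algorithm~\ref{alg} is finite. More precisely, the algorithm can get past line~\ref{l:stop} in iteration $k$ only if
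\begin{equation}\label{eq:count}
k<\frac{\log(\omega^2/\epsilon^*)}{\kappa(1-\beta_3)}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ so small that the numbers $\beta_\pm=\beta_1\pm\theta$ satisfy
\begin{equation}\label{eq:theta}
\beta_+\leq\beta_2,\qquad\gamma\beta_+\leq\beta_-,\qquad 1-\tau_j+\theta\leq\beta_-\quad(j=1,2).
\end{equation}
This is possible because all these inequalities are strict at $\theta=0$. Put $\kappa=\theta/C$, with $C$ from Lemma~\ref{lem}. Let $\rho,\delta\in[0,\kappa]$ and consider an inexact direction at a point of $\mathcal K$. We show that \eqref{eq:accept} holds for every $\alpha\in[0,\kappa]$.

By \eqref{eq:n3},
\begin{equation}\label{eq:product}
x_i(\alpha)z_i(\alpha)=(1-\alpha)x_iz_i+\alpha\,[\beta_1\mu+\alpha\Delta x_i\Delta z_i],
\end{equation}
and by \eqref{eq:b1} the bracket lies between $\beta_-\mu$ and $\beta_+\mu$. Put $\lambda_\pm=1-\alpha+\alpha\beta_\pm\in(0,1]$. Averaging \eqref{eq:product} over $i$ gives
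\begin{equation}\label{eq:sandwich}
\lambda_-\mu\leq\mu(\alpha)\leq\lambda_+\mu.
\end{equation}
Since $\beta_+\leq\beta_2$, the upper bound implies the inequality in \eqref{eq:accept}. Since $\gamma\beta_+\leq\beta_-$, we also have
\[
x_i(\alpha)z_i(\alpha)\geq(1-\alpha)\gamma\mu+\alpha\beta_-\mu\geq\gamma\lambda_+\mu\geq\gamma\mu(\alpha).
\]
As $\gamma\lambda_+\mu>0$, neither $x_i(\alpha)$ nor $z_i(\alpha)$ vanishes on $[0,\kappa]$, so both stay positive. Next, \eqref{eq:b2}, \eqref{eq:b3} and the last condition in \eqref{eq:theta} give
\begin{alignat*}{2}
\|p(\alpha)\|&=\|(1-\alpha)p+\alpha(p+A\Delta x)\|&&\leq\lambda_-R_p\leq R_p(\alpha),\\
\|q(\alpha)\|&=\|(1-\alpha)q+\alpha(q+A^T\Delta y+\Delta z)\|&&\leq\lambda_-R_d\leq R_d(\alpha).
\end{alignat*}
The final inequality in each line holds term by term in the maximum, because $\lambda_-\leq1$ and $\lambda_-\mu\leq\mu(\alpha)$. This proves \eqref{eq:accept}.

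Hence $\bar\alpha\geq\kappa$ whenever line~\ref{l:bar} is reached. If the algorithm gets past line~\ref{l:stop} in iteration $k$, then the iterates $0,\ldots,k$ lie in $\mathcal K$, and \eqref{eq:descent} and \eqref{eq:box} yield
\[
\epsilon^*<(x^k)^Tz^k\leq(1-\kappa(1-\beta_3))^k\,\omega^2\leq\exp(-k\kappa(1-\beta_3))\,\omega^2.
\]
Taking logarithms gives \eqref{eq:count}.
\end{proof}

\begin{remark}\label{rem:defined}
The algorithm cannot break down before it stops. For line~\ref{l:dir}, the elimination \eqref{eq:dx} reduces \eqref{eq:n1}--\eqref{eq:n3} to $(AD^{-1}A^T+\delta I)\Delta y=r-p-AD^{-1}h$. This system is nonsingular for $\delta>0$, and by \eqref{eq:range} it is consistent for $\delta=0$ and $r=0$. On line~\ref{l:boundary}, $\alpha^*$ is finite because \eqref{eq:n3} gives $z^T\Delta x+x^T\Delta z<0$.

The maximum on line~\ref{l:bar} is attained, by the argument of Korzak reproduced in \cite[Lemma~2.1]{CV}. At the supremum $a$ of the admissible values, all non-strict inequalities in \eqref{eq:accept} hold by continuity. If positivity failed at $a$, then $a=\alpha^*$ and $0=x_i(a)z_i(a)\geq\gamma\mu(a)$ for some $i$. Thus $\mu(a)=0$, $R_p(a)=\epsilon_p$ and $R_d(a)=\epsilon_d$, and line~\ref{l:boundary} would have stopped. Finally, $\alpha_p=\alpha_d=\bar\alpha$ is allowed on line~\ref{l:step} because $\beta_2<\beta_3$.
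\end{remark}

\begin{remark}
Assumption \eqref{eq:range} cannot simply be dropped. Take $A=(1,0)^T$, $b=(1,1)^T$, $c=1$, $\gamma_p=1$, $\epsilon_p<1$ and $\omega\geq2$. Then $\|p\|\geq1$ everywhere, so there is no $(\epsilon,\epsilon_p,\epsilon_d)$-solution and $\mu\geq1$ on $\mathcal N$. The point $x=z=1$, $y=0$ lies in $\mathcal K$ and has $\mu=1$. At this point $\bar\alpha=0$ for any $\rho,\delta>0$, and the algorithm may choose $\alpha_p=\alpha_d=0$ forever.
\end{remark}

\section{Conclusions and outlook}\label{sec:conclusions}

Theorem~\ref{thm} contains \cite[Theorem~2.3]{CV}, with the same algorithm, the same admissible residuals and no rank condition. Its proof rests on the projected equation \eqref{eq:proj} and the two-sided estimate \eqref{eq:sandwich}. Because each iteration is treated on its own, $\rho$ and $\delta$ may also vary within $[0,\kappa]$ from one iteration to the next. The choice $\rho=\delta=0$ covers the unregularized method.

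As in \cite{CV}, termination includes the exit $\|(x,z)\|_1>\omega$, and we do not claim that this exit certifies infeasibility. Nor is \eqref{eq:count} a polynomial complexity bound, since $\kappa$ depends on the tolerances, on $\omega$ and on the smallest positive singular value of $A$. Finding a threshold sharp enough to guide the choice of $\rho$ and $\delta$ in practice would require a finer analysis.

\end{document}
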